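\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\br{{\bm r}}
\def\bl{{\bm l}}
\def\cB{\mathcal B}
\def\cF{\mathcal F}
\def\cE{\mathcal E}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\fc{\mathfrak c}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}

\title[Correlations of Logarithmic Order]{Almost All Symmetry-Adapted $n$-Correlations Are Polynomials in Correlations of Logarithmic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $O(3)$-invariant polynomials of the atomic cluster expansion with correlation order $\nu$ and total degree at most $D$, in the limit $D\to\infty$ and uniformly in $\nu$. We prove that the invariants of order $O(\log D)$ generate all but a vanishing fraction of the dimension of this space, and that no order $o(\log D)$ does so for every $\nu$. We also locate the onset of dependence: products of lower-order invariants span a fraction $\min(1,\lambda)+o(1)$ of the space, where $\lambda=\frac{27}{4\sqrt\pi}\,2^\nu\nu^{3/2}D^{-3}$. For the uncoupled product basis used in recursive evaluation, the transition follows a Poisson law instead.
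\end{abstract}

\maketitle

\section{Introduction}

Regression models for particle systems usually obtain their symmetry from invariant features. One family of models applies a nonlinear function to invariants of low correlation order, such as the power spectrum or the bispectrum \cite{BP,BKC}. Another family, which includes the moment tensor potentials \cite{Shapeev} and the atomic cluster expansion (ACE) \cite{Drautz,Dusson}, is linear in invariants of arbitrarily high order.

This paper asks how much of the second family lies in the first. Consider the invariant polynomials of correlation order $\nu$ and total degree at most $D$. What fraction of this space consists of functions
\begin{equation}\label{eq:intro}
\varphi=P(\varphi_1,\varphi_2,\dots),
\end{equation}
where $P$ is a polynomial and the $\varphi_i$ are invariants of order at most $h$? The question also bears on computational cost, since a product of two invariants that are already known takes one multiplication.

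Kaliuzhnyi and Ortner \cite{KO} met this problem in their analysis of the recursive evaluator of \cite{Dusson,PACE}. They call a product basis function \emph{dependent} if it factors into two admissible ones, and show that for fixed $\nu\ge3$ only a fraction $\Theta(1/D)$ is dependent. Howe \cite{Howe} had reached the analogous conclusion for invariants of fixed degree of a binary form of large order. On the other hand, the computations in \cite{KO} find few independent functions at high order, and its authors expect their asymptotics to change when $\nu$ and $D$ grow together. For particles on a circle, the opposite extreme of unrestricted order is the partition problem of \cite{ENS}.

For the full rotation group, polynomial dependencies at small orders were examined in \cite{NPC}, and the dimensions of the invariant spaces were determined in \cite{BDHZ}. Results on generating \emph{every} invariant \cite{Derksen}, or on separating \emph{every} pair of configurations \cite{Pozdnyakov,HDPD}, concern the worst case. They do not measure the size of the subspace \eqref{eq:intro}.

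We show that $h=O(\log D)$ suffices for all but a fraction $o(1)$ of the dimension, however large $\nu$ is. We also determine the dependent fraction up to $o(1)$ for all $\nu$ as $D\to\infty$. It passes from $0$ to $1$ within a bounded window of orders, located at $\nu\sim\log_2D$ for the product basis and at $\nu\sim3\log_2D$ for the rotation invariants. The two transitions have different shapes, governed by the Poisson and the Marchenko--Pastur law respectively.

\section{The ACE Model}

\subsection{Background: Density Correlations}
A configuration $[\br_j]_j$ in $\mathbb R^3$ enters the model through the features
\[
A_{nlm}=\sum_jR_n(r_j)Y_l^m(\hat\br_j),\qquad n,l\ge0,\quad |m|\le l .
\]
We place no bound on the number of particles, and accordingly treat the features as indeterminates. Let $\cF=\mathbb C[A_{nlm}]$. The monomial $\prod_{j=1}^\nu A_{n_jl_jm_j}$ has \emph{order} $\nu$ and \emph{degree} $\sum_j(n_j+l_j)$.

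A \emph{shell} is a pair $(n,l)$. Its features span a copy of the irreducible $O(3)$-module $V_l$ of dimension $2l+1$ and parity $(-1)^l$. A \emph{block} is the span of all monomials with a prescribed multiset of shells. The ring $\cF$ is the direct sum of its blocks, and a block with distinct shells is isomorphic to $V_{l_1}\otimes\dots\otimes V_{l_\nu}$.

\subsection{Invariance}
We treat two groups in parallel,
\[
G=O(3)\qquad\text{and}\qquad G=T:=SO(2)\times\{\pm I\},
\]
where $SO(2)$ acts by rotations about the $z$-axis. We write $d=\dim G\in\{3,1\}$.

The $O(3)$-invariants are the ACE models themselves. The $T$-invariants are spanned by the monomials with $\sum m_j=0$ and $\sum l_j$ even. These monomials are the product basis functions, or nodes, that \cite{KO} indexes by $\mathcal K^{\rm inv}_{O(3)}$.

\subsection{Sparse Polynomials and Dependence}
Let $\cB_G(\nu,D)$ be the space of $G$-invariant polynomials of order $\nu$ and degree at most $D$.

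\begin{definition}
Let $\cB_G^{[h]}(\nu,D)$ consist of those elements of $\cB_G(\nu,D)$ that are polynomials in $G$-invariants of order at most $h$, and put
\[
\rho_G(\nu,D;h):=\frac{\dim\cB_G^{[h]}(\nu,D)}{\dim\cB_G(\nu,D)} .
\]
The elements of $\cB_G^{[\nu-1]}(\nu,D)$ are called \emph{dependent}.
\end{definition}

In particular, $\rho_T(\nu,D;\nu-1)$ is the ratio $\#\mathcal D_{O(3)}(\nu,D)/\#\mathcal K_{O(3)}(\nu,D)$ of \cite[Theorem 3.1]{KO}.

\section{Summary of Main Results}

\subsection{The Onset of Dependence}
The joint limit in $\nu$ and $D$ is controlled by the single parameter
\[
\lambda_G(\nu,D):=\frac{2^\nu}{4\sqrt\pi}\Big(\frac{3\sqrt\nu}{D}\Big)^{d}.
\]

\begin{theorem}[Sharp transition]\label{th:A}
As $D\to\infty$, uniformly in $\nu\ge2$,
\[
\rho_T(\nu,D;\nu-1)=1-e^{-\lambda_T}+o(1),\qquad
\rho_{O(3)}(\nu,D;\nu-1)=\min\big(1,\lambda_{O(3)}\big)+o(1).
\]
\end{theorem}

The transition therefore occurs at $\nu=d\log_2D-\frac d2\log_2\log D+O(1)$.

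\begin{remark}
Each way of dividing the $\nu$ factors into two sets gives a subspace of products. In the transition window, $\lambda_G$ is asymptotically the sum of the relative dimensions of these subspaces. For $T$ they overlap like independent random events, as in the number partitioning problem analysed by Borgs, Chayes and Pittel \cite{BCP}. For $O(3)$ the projections onto them do not commute, and their span is asymptotically as large as the dimension count permits.
\end{remark}

\subsection{Logarithmic Order Suffices}
Theorem~\ref{th:A} concerns one factorization into two parts. Our second result breaks an invariant of any order into small factors throughout.

\begin{theorem}[Generation in logarithmic order]\label{th:B}
Let $G\in\{T,O(3)\}$ and $D\to\infty$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C_*$ such that $\inf_{\nu\ge1}\rho_G(\nu,D;C_*\log D)\to1$.
\item[(ii)] For each fixed $a>0$, $\ \inf_{1\le\nu\le a\log D}\rho_G(\nu,D;d\log_2D)\to1$.
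\item[(iii)] For each fixed $0<\epsilon<d$, $\ \inf_{\nu\ge1}\rho_G(\nu,D;(d-\epsilon)\log_2D)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
An exceptional subspace cannot be avoided. For $2\le L\le D/2$, the block formed by one shell $(0,L)$ and $L$ copies of $(0,1)$ contains an $O(3)$-invariant. Any invariant factor involving the first shell needs all the others. Hence independent invariants exist up to order $\lfloor D/2\rfloor+1$.
\end{remark}

\subsection{Recursive Evaluation}
The evaluator analysed in \cite{KO} passes through auxiliary products that are not invariant. On almost the whole space these are unnecessary beyond logarithmic order, even for the full rotation group.

\begin{corollary}[Invariant recursion]\label{cor}
As $D\to\infty$, uniformly in $\nu$, the space $\bigoplus_{j=1}^\nu\cB_G(j,D)$ has a subspace of relative dimension $1-o(1)$ with a basis in which every member of order greater than $C_*\log D$ is the product of two other members. This basis can be computed from the $A_{nlm}$ with one multiplication per member and $\exp(O(\log^2D))$ further operations.
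\end{corollary}

\section{Conclusions}
The prevalence of independent basis functions found in \cite{KO} ends at logarithmic correlation order. Beyond that point, measured by dimension, raising the order of a linear ACE model adds almost nothing that a polynomial in lower-order invariants could not supply.

The results are asymptotic, and they do not say that a particular physical potential avoids the exceptional subspace. We have not determined the best constant $C_*$; parts (ii) and (iii) of Theorem~\ref{th:B} suggest that order $d\log_2D$ may suffice for all $\nu$. It also remains open whether a bounded order suffices when $\nu$ grows like a power of $D$.

\section{Proofs}

To prove uniform statements it is enough to consider an arbitrary sequence of pairs $(\nu,D)$ with $D\to\infty$, and we pass to subsequences freely. The case $\nu=O(\log D)$ occupies \S\S\,\ref{s:reg}--\ref{s:low}; there the positive constants $c,C$ may depend on the sequence and on a fixed moment order. The case $\nu/\log D\to\infty$ occupies \S\S\,\ref{s:random}--\ref{s:high}, where $c,C$ are absolute.

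\subsection{Characters}
For $g\in O(3)$ let $|g|\in[0,\pi]$ be the angle of the rotation $\pm g$. The character of $V_l$, divided by its dimension, is
\[
\chi_l(g)=(\det g)^l\,\frac{\sin((2l+1)|g|/2)}{(2l+1)\sin(|g|/2)} .
\]
It satisfies the elementary bounds
\begin{equation}\label{eq:chi}
|\chi_l(g)|\le(1+cl^2|g|^2)^{-1/2},\qquad |\chi_l(g)|\le\frac{\pi}{(2l+1)|g|}.
\end{equation}
For rotations we also have $\chi_l\ge-\frac12$ and $\chi_l(g)=1-\frac16l(l+1)|g|^2+O(l^4|g|^4)$.

An element $t=(\theta,\varepsilon)\in T$, with $|\theta|\le\pi$ and $\varepsilon=\pm1$, multiplies $A_{nlm}$ by $\varepsilon^le^{im\theta}$. Let $d_Tt$ be the Haar probability measure of $T$, and let $d_{O(3)}t=(1-\cos\theta)\,d_Tt$. By Weyl's formula, the mean over $G$ of a class function is its integral over $T$ against $d_Gt$. The \emph{spin} of an irreducible $G$-module is the largest $|m|$ among its weights. The identity component of $G$ is $G^0$.

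\subsection{Regular Blocks}\label{s:reg}

\begin{definition}
A sequence of tuples $\bl=(l_1,\dots,l_\nu)$ is \emph{regular at scale} $\ell\to\infty$ if $\nu\to\infty$, $\nu=O(\log\ell)$,
\[
\min_jl_j\ge\ell/\log\ell,\qquad\max_jl_j=o(\ell\sqrt\nu),\qquad\sum_jl_j^2\sim6\nu\ell^2,
\]
and the proportion of the $l_j$ that are odd and at least $\ell$ stays bounded away from zero.
\end{definition}

We write
\[
H=\bigotimes_jV_{l_j},\qquad\sigma^2=\tfrac13\sum_jl_j(l_j+1),\qquad
\gamma=\pi^{-1/2}(2\ell\sqrt\nu)^{-d},\qquad\lambda=2^{\nu+d-2}\gamma .
\]
For $\ell=D/(3\nu)$ we have $\lambda=\lambda_G(\nu,D)$. If $\sum l_j$ is odd then $H^G=0$. If it is even and $\bl$ is regular, then $\sigma^2\sim2\nu\ell^2$ and $\prod_j|\chi_{l_j}(g)|\le(1+c\ell^2|g|^2)^{-c\nu}$. Dominated convergence gives
\begin{equation}\label{eq:llt}
\frac{\dim H^G}{\dim H}=\int_{G^0}\prod_j\chi_{l_j}(g)\,dg\sim\int_{G^0}e^{-\sigma^2|g|^2/2}\,dg\sim\gamma .
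\end{equation}

\begin{lemma}\label{l:reg}
Let $\nu\to\infty$, $\nu=O(\log D)$ and $\ell=D/(3\nu)$. There are sets of blocks with distinct shells, carrying a fraction $1-o(1)$ of $\dim\cB_G(\nu,D)$, such that every choice of one block from each set is regular at scale $\ell$.
\end{lemma}

\begin{proof}
Put $x=e^{-1/\ell}$ and $\zeta=\sum_l(2l+1)x^l\sim2\ell^2$. Draw $l_1,\dots,l_\nu$ independently with law $(2l+1)x^l/\zeta$. Then $l_j/\ell$ converges, with all moments, to the law with density $se^{-s}$, and $\PP(l_j<\ell/\log\ell)=O(\log^{-2}\ell)$. If we let the tolerances in the definition tend to zero slowly enough, both halves of the sample are therefore regular with probability $1-o(1)$. In that event so is the whole sample.

Let $\Gamma(\bl)=\dim H^G/\dim H$. Sum $\dim H^G$ over all ordered $\nu$-tuples of shells of total degree at most $D$, taking the radial indices first. The result is
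\begin{equation}\label{eq:ordered}
\zeta^\nu x^{-D}\,\EE\Big[\Gamma(\bl)\,w\Big(D-\sum_jl_j\Big)\Big],\qquad w(y)=\binom{y+\nu}{\nu}x^y\,1_{y\ge0}.
\end{equation}
By Stirling's formula, $w_*:=\max w\asymp\ell^\nu/\sqrt\nu$, and $w(y)\ge cw_*$ for $|y-\nu\ell|\le\ell\sqrt\nu$. With probability at least $c$, the sample is regular and its sum is even and within $\ell\sqrt\nu$ of $2\nu\ell$. By \eqref{eq:llt}, the sum \eqref{eq:ordered} is at least $c\,\Xi$, where $\Xi=\zeta^\nu x^{-D}w_*\gamma$.

The bounds \eqref{eq:chi}, with $\PP(l_j\ge\ell)\ge c$ and $\EE(2l_j+1)^{-1}\le C/\ell$, give
\[
\psi(t):=\EE|\chi_{l_j}(t)|\le(1+c\ell^2\theta^2)^{-1/2}.
\]
Hence $\int\psi^{\nu/3}\,d_Gt\le C\gamma$. On the event that a given half is irregular, bound $\Gamma(\bl)$ by $\int\prod|\chi_{l_j}|\,d_Gt$, with the product taken over the other half. By independence, this event contributes $o(\Xi)$ to \eqref{eq:ordered}.

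It remains to discard repetitions. A block with a repeated shell consists of $r\ge1$ equal pairs and $\nu-2r$ pairwise distinct shells, and it is a quotient of the corresponding $H$. Put $\zeta_1=\zeta/(1-x)\asymp\ell^3$ and $\zeta_2=\sum_{n,l}(2l+1)^2x^{2(n+l)}\asymp\ell^4$. The sum of $\nu!\dim H^G$ over these blocks is at most
\[
x^{-D}\sum_{r\ge1}\nu^{2r}\zeta_1^{\nu-2r}\zeta_2^r\int\psi^{\nu-2r}d_Gt
\le C\sqrt\nu\,\Xi\Big(\frac{\nu^2}{\ell^2}+\frac1\gamma\sum_{r\ge2}\Big(\frac{C\nu^2}{\ell^2}\Big)^r\Big)=o(\Xi).
\]
Every other block is counted exactly $\nu!$ times in \eqref{eq:ordered}.
\end{proof}

\subsection{The Splitting Operator}\label{s:mom}
For $S\subset\{1,\dots,\nu\}$ let $H_S=\bigotimes_{j\in S}V_{l_j}$. Let $\Pi_S$ be the orthogonal projection of $H^G$ onto $W_S=H_S^G\otimes H_{S^c}^G$, and set
\[
X=\frac12\sum_{S,\,S^c\neq\emptyset}\Pi_S .
\]
This is a sum of projections, one for each unordered split. In a block with distinct shells, its range is the space of dependent invariants. We write $\tau$ for the normalized trace on $H^G$.

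Two classes of a set partition \emph{cross} if there are $i<i'<j<j'$ with $i,j$ in one and $i',j'$ in the other.

\begin{proposition}\label{p:mom}
Let $\bl$ be regular with even sum and $\nu\asymp\log\ell$. For each fixed $k$,
\[
\tau(X^k)=\sum_\pi\lambda^{|\pi|}+o\big((1+\lambda)^k\big).
\]
Here $\pi$ runs over all partitions of $\{1,\dots,k\}$ if $G=T$, and over the non-crossing ones if $G=O(3)$; $|\pi|$ is the number of classes.
\end{proposition}

\begin{proof}
By the binomial theorem it suffices to prove the same formula for $(1+X)^k$, with $\pi$ running over the corresponding partitions of all subsets of $\{1,\dots,k\}$. On $H^G$, the operator $2+2X$ is the mean over $g\in G$ of $\bigotimes_j(1+g|_{V_{l_j}})$. Writing $g^\omega=g_1^{\omega_1}\cdots g_k^{\omega_k}$, we obtain
\begin{equation}\label{eq:int}
\frac{\tr(2+2X)^k}{\dim H}=\int_{G^{k+1}}\prod_{j=1}^\nu\ \sum_{\omega\in\{0,1\}^k}\chi_{l_j}(g^\omega w)\ dg_1\cdots dg_k\,dw .
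\end{equation}

\emph{Step 1: localization.} Put $\delta=\ell^{-1}\log^3\ell$ and divide the domain according to the set
\[
\Omega=\{\omega:|g^\omega w|\le\delta\}.
\]
For $\omega\notin\Omega$, \eqref{eq:chi} gives $\chi_{l_j}(g^\omega w)=O(\log^{-2}\ell)=o(1/\nu)$. So the integrand is $O(|\Omega|^\nu)$ when $\Omega\ne\emptyset$, and it is smaller than every power of $\ell$ when $\Omega=\emptyset$. Since $\delta^d/\gamma$ is bounded by a power of $\log\ell$, a contribution of size
\begin{equation}\label{eq:negl}
O\big(\ell^{-c}\,2^{u\nu}\delta^{d(u+1)}\big),\qquad0\le u\le k,
\end{equation}
is $o(\gamma(1+\lambda)^k)$ and can be neglected.

Given $\omega^0$, let $p_i=g_1^{\omega_1^0}\cdots g_i^{\omega_i^0}$. The substitution $g_i\mapsto p_{i-1}g_i^{1-2\omega_i^0}p_{i-1}^{-1}$, $w\mapsto p_kw$ preserves Haar measure and translates the labels $\omega$ by $\omega^0$ modulo $2$. Translates of $\Omega$ therefore contribute equally, and we may assume $0\in\Omega$.

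\emph{Step 2: the sets $\Omega$ that matter.} We use a noncommutative form of a counting argument from \cite{Odlyzko,BCP}. Call $i$ a \emph{branch position} if two elements of $\Omega$ first differ at $i$, and let $u$ be the number of such positions. An element of $\Omega$ is determined by its entries there, so $|\Omega|\le2^u$.

For each branch position $i$ choose such a pair $\omega,\omega'$. The equation $g^\omega=g^{\omega'}$ expresses $g_i$ as a word in $g_{i+1},\dots,g_k$. Together these equations express the $u$ branch variables as words in the other $k-u$ variables, which we call \emph{free}. On our region they hold up to sign and an error $O(\delta)$, and $|w|\le\delta$. The region thus has measure $O(\delta^{d(u+1)})$. If $|\Omega|<2^u$, its contribution is of the form \eqref{eq:negl}.

After the substitution, each $g^\omega$ becomes a word in the free variables. Suppose that for some $\omega\in\Omega$ this word is not identically $1$ on $G^0$. A nonzero real analytic function on a compact connected manifold is $O(\delta)$ only on a set of measure $O(\delta^c)$. So the contribution is again of the form \eqref{eq:negl}.

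In the remaining case $|\Omega|=2^u$, and the solutions in $(G^0)^k$ of the system $g^\omega=1$, $\omega\in\Omega$, form a graph over the free variables. Restricting to $SO(2)$ shows that $\Omega$ spans a subspace of $\mathbb R^k$ of dimension $u$. On $\Omega$, each coordinate is then a linear function of the branch coordinates that maps $\{0,1\}^u$ into $\{0,1\}$. Such a function is zero or a single coordinate. Hence $\Omega=\Omega_\pi$, the set of indicator vectors of unions of classes of a partition $\pi$ of a subset of $\{1,\dots,k\}$, with $|\pi|=u$.

For a class $\beta$ let $z_\beta=\prod_{i\in\beta}g_i$, in increasing order. The branch positions are the numbers $\min\beta$, so the graph above is the set where all $z_\beta=1$. If $G=O(3)$, take the free variables to be free generators of a free subgroup of $SO(3)$. If $\beta$ and $\beta'$ cross, then $\prod_{i\in\beta\cup\beta'}g_i$ is an alternating product of runs, each containing some but not all members of its class. Each run is a nontrivial element of the free factor belonging to its class, so the product is not $1$. This contradiction shows that $\pi$ is non-crossing.

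\emph{Step 3: the contribution of $\Omega_\pi$.} Let $\pi$ be any partition of the kind just described. Use $w$, the $z_\beta$ and the free variables as independent Haar variables. If some $z_\beta$ has determinant $-1$, then so do exactly half of the $g^\omega w$ with $\omega\in\Omega_\pi$. For odd $l_j$ the $j$th factor in \eqref{eq:int} then has modulus at most $\frac342^u+o(1)$, and the contribution is negligible. The sign of $w$ has no effect because $\sum l_j$ is even. At the cost of a factor $2^{-u}$ we may thus write $w=\exp\xi_0$ and $z_\beta=\exp\xi_\beta$ in $G^0$, with $|\xi|=O(\delta)$.

Label $\omega\in\Omega_\pi$ by $x\in\{0,1\}^\pi$, and let $\bar g_i$ be the value of $g_i$ when all $z_\beta=1$. Then $\bar g^\omega=1$ and $g_{\min\beta}=z_\beta\bar g_{\min\beta}$. Moving the $z_\beta$ to the left gives
\[
g^\omega w=\exp\big(\eta(x)+O(|\xi|^2)\big),\qquad
\eta(x)=\xi_0+\sum_\beta x_\beta R_\beta(x)\xi_\beta,\qquad
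R_\beta(x)=\Ad\prod_{i<\min\beta}\bar g_i^{\,\omega_i}.
\]
For $G=T$, every $R_\beta$ is the identity. For $G=O(3)$, let $\beta_1,\dots,\beta_r$ be the classes that enclose $\beta$, from the outside in. Let $s_a$ be the product of the $\bar g_i$ with $i\in\beta_a$ and $i<\min\beta$. Classes that end before $\min\beta$ cancel from the product, so $R_\beta(x)=\Ad(s_1^{x_{\beta_1}}\cdots s_r^{x_{\beta_r}})$. Telescoping yields
\[
R_\beta(x)=I+\sum_ax_{\beta_a}R_{\beta_a}(x)(\Ad s_a-I).
\]
For both groups there is therefore a unipotent linear substitution $\xi\mapsto\xi'$, bounded with bounded inverse, such that
\[
\eta(x)=\xi_0'+\sum_\beta\big(x_\beta-\tfrac12\big)R_\beta(x)\xi_\beta' .
\]
For uniformly random $x$, with the classes ordered by their minima, the terms of this sum are martingale differences. Hence $\EE_x|\eta(x)|^2=|\xi_0'|^2+\frac14\sum_\beta|\xi_\beta'|^2$.

The integrand equals $2^{u\nu}\prod_j\big(\EE_x\chi_{l_j}(g^\omega w)+o(1/\nu)\big)$. For bounded $\sigma\xi$ the product is asymptotic to $\exp(-\frac12\sigma^2\EE_x|\eta|^2)$. Since $\max_x|g^\omega w|\ge c|\xi|$, it is always at most $C\exp(-c\nu\min\{1,\ell^2|\xi|^2\})$ in modulus. In particular the range $|\xi|>1/\ell$ is negligible.

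For $\omega\notin\Omega_\pi$ the word $\bar g^\omega$ is nontrivial already on $SO(2)$. So for bounded $\sigma\xi$ and almost all values of the free variables, the condition $\Omega=\Omega_\pi$ eventually holds. By dominated convergence, the contribution of $\Omega_\pi$ is asymptotic to
\[
2^{-u}\,2^{u\nu}\,\gamma\,(2^d\gamma)^u=\gamma(2\lambda)^u .
\]
The set $\Omega_\pi$ has $2^{k-u}$ translates. Summing over them and over $\pi$, and dividing by \eqref{eq:llt}, completes the proof.
\end{proof}

\subsection{Low Correlation Order}\label{s:low}

\begin{proof}[Proof of Theorem~\ref{th:A} for $\nu=O(\log D)$]
Suppose first that $\nu$ is fixed. For fixed $j\ge1$ we have $\dim\cB_T(j,D)\asymp D^{3j-1}$. Counting shells and intermediate spins in successive Clebsch--Gordan couplings gives $\dim\cB_{O(3)}(j,D)=O(D^{3j-2})$. It also gives $\dim\cB_{O(3)}(\nu,D)\ge cD^{3\nu-3}$, because all triangle inequalities hold when all spins lie in $[D/4\nu,D/2\nu]$. For both groups, products therefore span a fraction $O(1/D)$.

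If $\nu\to\infty$, Lemma~\ref{l:reg} reduces the claim to regular tuples with even sum. For nonempty $S$ and any $j\in S$ we have $\dim H_S^G\le(2l_j+1)^{-(d+1)/2}\dim H_S$. When $\nu=o(\log D)$, the dependent fraction is thus at most $C2^\nu(\ell^{-1}\log\ell)^{d+1}/\gamma=o(1)$, and $\lambda\to0$ as well.

Now let $\nu\asymp\log D$. If $\lambda\to\infty$, Proposition~\ref{p:mom} gives
\begin{equation}\label{eq:conc}
\tau\big((X/\lambda-1)^2\big)\to0,
\end{equation}
so the kernel of $X$ has relative dimension $o(1)$. Otherwise we may assume $\lambda\to\lambda_0<\infty$.

For $G=T$, the moments of $X$ tend to those of the Poisson law with mean $\lambda_0$. The eigenvalues are integers, since the $\Pi_S$ commute. So the relative dimension of the kernel tends to $e^{-\lambda_0}$.

For $G=O(3)$, the limiting moments are those of the Marchenko--Pastur, or free Poisson, law of rate $\lambda_0$. It has compact support and mass $\max(0,1-\lambda_0)$ at zero \cite[Lecture 12]{NS}. By weak convergence, the relative rank of $X$ is at least $\min(1,\lambda_0)-o(1)$. It is at most $\min(1,\tau(X))$, because $X$ is a sum of projections, and $\tau(X)\to\lambda_0$.
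\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:B}(ii) and (iii)]
For (iii), apply the case just proved with $\nu=\lfloor(d-\epsilon)\log_2D\rfloor+1$.

For (ii), put $h=d\log_2D$ and $\ell=D/(3\nu)$, and assume $\nu>h$. Consider regular tuples at scale $\ell$ with even sum and length $\nu'\le\min\{\nu,(3/2)^rh\}$. We show by induction on $r$ that the subspace $U\subset H^G$ generated in order at most $h$ has relative dimension $1-o(1)$. By Lemma~\ref{l:reg}, a fixed value of $r$ then gives (ii).

There is nothing to prove if $\nu'\le h$. Otherwise the parameter of the tuple satisfies $\lambda\ge c\nu^{d/2}$, so \eqref{eq:conc} holds. By Chebyshev's inequality, all but a fraction $o(1)$ of the $2^{\nu'-1}$ sets $S$ with $\sum_Sl_j$ even divide the tuple into two regular tuples of length $\sim\nu'/2$. For these sets, \eqref{eq:llt} gives $\tau(\Pi_S)\sim2^d\gamma$, so they account for all but $o(\lambda)$ of $\tau(X)\sim\lambda$. For the same sets, the induction hypothesis shows that $U$ contains a fraction $1-o(1)$ of $W_S$. Both estimates are uniform in $S$, since they hold along every sequence of choices.

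Let $Q$ be the projection of $H^G$ onto $U^\perp$. We have shown that $\tau(QX)=o(\lambda)$. By \eqref{eq:conc}, $\tau(QX)=\lambda(\tau(Q)+o(1))$. Hence $\tau(Q)\to0$.
\end{proof}

\subsection{Random Monomials}\label{s:random}
From now on $\nu/\log D\to\infty$. Shells may now be occupied many times, and we use the conditioning device familiar from random partitions \cite{Fristedt}.

Let $\cF_+$ be the polynomial ring in the features other than the invariant $A_{000}$. Setting $A_{000}=1$ identifies $\cB:=\cB_G(\nu,D)$ with the invariants in $\cF_+$ of order at most $\nu$ and degree at most $D$.

For $0<z\le1$ and $\ell>0$, draw a monomial of $\cF_+$ with probability proportional to $z^Ne^{-\Sigma/\ell}$, where $N$ is its order and $\Sigma$ its degree. The exponents are independent. Each of the $(j+1)^2$ features of degree $j\ge1$ has a geometric exponent with ratio $q_j=ze^{-j/\ell}$. For $\ell\ge1$ this gives $\EE N\asymp z\ell^3$ and $\EE\Sigma\asymp z\ell^4$. By continuity we can choose $z$ and $\ell$ so that
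\[
\EE\Sigma=D,\qquad\bar\nu:=\EE N\le\nu,\qquad\bar\nu=\nu\ \text{ unless }z=1 .
\]
Then $\bar\nu\asymp\min(\nu,D^{3/4})$ and $\ell\asymp D/\bar\nu\ge cD^{1/4}$. In particular $\bar\nu/\log D\to\infty$.

Write $\cF_+=\cF_1\otimes\cF_2$, where $\cF_1$ involves the shells with $n\le\ell$ and $\cF_2$ the others. Let $\cE\subset\cF_i$ be a direct sum of $G$-submodules $\cE_\mu$ of the blocks $\mu$ of $\cF_i$. Put $\PP(\cE)=\sum_\mu P_\mu\dim\cE_\mu$, where $P_\mu$ is the probability that the $\cF_i$-part of the random monomial equals a given monomial of $\mu$.

\begin{lemma}\label{l:transfer}
For such $\cE\subset\cF_1$ and large $D$,
\[
\dim\big(\cB\cap(\cE\otimes\cF_2)\big)\le C\,\PP(\cE)\dim\cB .
\]
The same holds with $\cF_1$ and $\cF_2$ exchanged.
\end{lemma}

\begin{proof}
For $a,b\in[-\pi,\pi]$ and $t=(\theta,\varepsilon)$, give $A_{nlm}$ the phase $e^{i\phi}=\varepsilon^le^{i(a+b(n+l)+m\theta)}$. Let $\Phi_i(a,b,t)$ be the expected phase of the $\cF_i$-part of the random monomial. A geometric exponent with ratio $q$ contributes a factor of modulus at most $e^{-cq(1-\cos\phi)}$.

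Keep only the box $(i-1)\ell<n\le i\ell$, $\ell<l\le2\ell$, $|m|\le\ell$, on which $q\asymp z$. The mean of $e^{i\phi}$ over this box is $e^{ia}$ times three normalized geometric sums. If its real part is at least $1-\eta$ with $\eta$ small, these sums force $\ell^2b^2+\ell^2\theta^2\le C\eta$ and $\varepsilon=1$, and then $a^2\le C\eta$. Therefore
\begin{equation}\label{eq:Phi}
|\Phi_i|\le\exp\big(-c\bar\nu\min\{1,\ a^2+\ell^2b^2+\ell^2\theta^2+1-\varepsilon\}\big).
\end{equation}

Let $p(j,s)$ be the dimension of the invariants in $\cF_+$ of order $j$ and degree $s$, multiplied by the probability of one such monomial. By Fourier inversion and Weyl's formula,
\[
p(j,s)=\int\Phi_1\Phi_2\,e^{-i(aj+bs)}\,\frac{da\,db}{4\pi^2}\,d_Gt .
\]
The analogous quantity $p_\cE$ for $\cE\otimes\cF_2$ is obtained by replacing $\Phi_1$ with a function bounded by $\PP(\cE)$. Put $p_*=(\bar\nu\ell)^{-1}(\ell\sqrt{\bar\nu})^{-d}$. Since $e^{-c\bar\nu}=o(p_*)$, \eqref{eq:Phi} gives
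\begin{equation}\label{eq:up}
p_\cE(j,s)\le C\,\PP(\cE)\,p_*,\qquad\sum_jp_\cE(j,s)\le C\,\PP(\cE)\,p_*\sqrt{\bar\nu},
\end{equation}
where the second bound is obtained by setting $a=0$.

For a lower bound, let $M$ be the sum of the indices $m$ in the random monomial. The vector $(N,\Sigma/\ell,M/\ell)$ is a sum of independent terms, one for each feature. The sum
\[
\sum_{j\ge1}(j+1)^2(1+j/\ell)^r\,q_j(1-q_j)^{-r}
\]
is $O(\bar\nu)$ for $r=2$ and $O(\bar\nu\log\bar\nu)$ for $r=3$; the logarithm is needed only if $z>\frac12$, and then $\bar\nu\asymp\ell^3$. Together with the contribution of one box, this shows that the covariance matrix lies between $c\bar\nu I$ and $C\bar\nu I$, and that Lyapunov's condition holds. By the symmetry $m\mapsto-m$, $M$ is uncorrelated with $N$ and $\Sigma$.

Rescale $a$ by $\sqrt{\bar\nu}$, and $b,\theta$ by $\ell\sqrt{\bar\nu}$. By the central limit theorem and the domination \eqref{eq:Phi}, $p(j,s)/p_*$ is, up to $o(1)$, a constant times the product of a two-dimensional Gaussian density and an integral $\int|\theta|^{d-1}e^{-v\theta^2}d\theta$ with $v\asymp1$. Hence
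\begin{equation}\label{eq:down}
p(j,s)\ge cp_*\qquad\text{for }|j-\bar\nu|\le\sqrt{\bar\nu},\quad|s-D|\le\ell .
\end{equation}

Up to a common factor, the two dimensions in the lemma are the sums of $p_\cE(j,s)$ and of $p(j,s)$ over $j\le\nu$, $s\le D$, with weights $z^{\nu-j}e^{-(D-s)/\ell}$. Put $\kappa=\min\{\sqrt{\bar\nu},(1-z)^{-1}\}$. By \eqref{eq:up} the first sum is at most $C\,\PP(\cE)p_*\ell\kappa$. By \eqref{eq:down} the second is at least $cp_*\ell\kappa$.
\end{proof}

\subsection{Catalysts}\label{s:cat}
The halving argument of \S\,\ref{s:low} allows only a bounded number of rounds. For higher orders we follow the idea of the absorbing method \cite{RRS}: we first find a supply of special small invariants, and then use them to break up whatever remains.

Let $K=\lceil C_0\log D\rceil$, where $C_0$ is a large absolute constant chosen below. For $1\le L\le D$ put $B(L)=c_1L\sqrt K$, where $c_1$ is the constant of the next lemma. An \emph{$L$-shell} is a shell with $n\le\ell$ and with $l\in[L,2L]$ odd. For a set $Z$ of $L$-shells, $H_Z\subset\cF_1$ denotes the block in which each of them occurs once.

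\begin{lemma}\label{l:split}
There are constants $c_1,c,C>0$, independent of $C_0$, such that the following holds for large $D$. Let $Z$ be a set of $L$-shells with $K/4\le|Z|\le K$, and let $V,V'$ be irreducible $G$-modules of spin at most $B(L)$. Put
\[
\mathcal I=(V\otimes H_Z\otimes V')^G,\qquad W_S=(V\otimes H_S)^G\otimes(H_{Z\setminus S}\otimes V')^G\quad(S\subset Z).
\]
Then every subspace $U\subset\mathcal I$ satisfies
\[
\dim(\mathcal I/U)\le D^C\Big(e^{-cK}\dim H_Z+\EE_S\dim\frac{W_S}{W_S\cap U}\Big),
\]
where $S$ is a uniformly random subset of $Z$.
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection onto $\mathcal I\cap U^\perp$, and let $g_S$ denote the action of $g$ on the factors $V\otimes H_S$ alone. On $\mathcal I$, the mean of $g_S$ is the projection onto $W_S$. Hence
\[
\int_G\tr(Qg_S)\,dg\le\dim W_S/(W_S\cap U).
\]
The range of $Q$ consists of invariants, so $\tr(Qg_S)$ is a class function of $g$. Apply Weyl's formula and average over $S$. The left side becomes $\tr(Qf)$, where $f$ is diagonal in the weight basis, with real entries
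\[
f=\int_T\varepsilon^{e}e^{im\theta}\prod_{j\in Z}\frac{1+\varepsilon e^{im_j\theta}}2\,d_Gt\in[-1,1].
\]
Here $m,m_j,m'$ are the weights in $V$, in the shells and in $V'$, and $(-1)^e$ is the parity of $V$. Only basis vectors with $m+\sum m_j+m'=0$ contribute to $\tr(Qf)$.

For these vectors, on the arc $\varepsilon=1$, $|\theta|\le\pi/(2L)$, the real part of the integrand is
\[
\cos\frac{(m-m')\theta}2\ \prod_j\cos\frac{m_j\theta}2 .
\]
For $c_1\le1$ it is at least $\frac14$ when $|\theta|\le(L\sqrt K)^{-1}$, and it is nonnegative when $|\theta|\le\pi/(2B(L))$. If $\sum m_j^2\ge KL^2/100$, its modulus is at most $e^{-KL^2\theta^2/800}$ on the whole arc. Since $d_Gt\asymp|\theta|^{d-1}d\theta$, for small $c_1$ the arc then contributes at least $f_0:=c(L\sqrt K)^{-d}$. By Hoeffding's inequality, the condition on $\sum m_j^2$ fails for a fraction at most $e^{-cK}$ of all tuples $(m_j)$.

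Off the arc, the mean over $m_j$ of the squared modulus of the $j$th factor is $\frac12(1+\chi_{l_j}(t))\le1-c$. This follows from \eqref{eq:chi} if $\varepsilon=1$, and from the oddness of $l_j$ if $\varepsilon=-1$. So the rest of the integral has mean modulus at most $e^{-cK}$.

The sum of $\max(0,f_0-f)$ over the contributing basis vectors is therefore at most $3e^{-cK}\dim(V\otimes H_Z\otimes V')$. The diagonal entries of $Q$ lie in $[0,1]$, so
\[
\tr(Qf)\ge f_0\tr Q-3e^{-cK}\dim(V\otimes H_Z\otimes V').
\]
Finally, $f_0^{-1}$, $\dim V$ and $\dim V'$ are bounded by a fixed power of $D$.
\end{proof}

\begin{definition}
An \emph{$L$-catalyst} is an invariant $\Delta\in H_Z^G$, with $Z$ a set of at most $K$ $L$-shells, that has the following property. For every irreducible $V$ of spin at most $B(L)$ there are sets $S_i\subset Z$ and covariants $F_i\in(V\otimes H_{S_i})^G$, $F_i'\in(H_{Z\setminus S_i}\otimes V^*)^G$ such that
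\begin{equation}\label{eq:cat}
\Delta\,\langle y,y'\rangle=\sum_i\langle y,F_i'\rangle\langle F_i,y'\rangle\qquad(y\in V,\ y'\in V^*).
\end{equation}
The ideal of $\cF_1$ generated by all $L$-catalysts is denoted by $\fc_L$.
\end{definition}

Substituting covariants for $y$ and $y'$ in \eqref{eq:cat} shows the use of a catalyst. Multiplying by $\Delta$ turns any contraction of spin at most $B(L)$ into a sum of products of two invariants.

\begin{lemma}\label{l:cat}
There is an absolute $p_0>0$ such that, for sufficiently large $C_0$ and large $D$, every set $Z$ of exactly $K$ $L$-shells satisfies $\dim(\fc_L\cap H_Z)\ge p_0\dim H_Z$.
\end{lemma}

\begin{proof}
Let $Z'\subset Z$ with $|Z'|\ge K/4$. Apply Lemma~\ref{l:split} to $Z'$ with $V'=V^*$ and $U=\sum_SW_S$. Condition \eqref{eq:cat} says that $\Delta\otimes\mathrm{id}_V\in U$. There are $O(B(L))$ choices of $V$, so the catalysts form a subspace of $H_{Z'}^G$ of codimension at most $D^Ce^{-cK}\dim H_{Z'}$.

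Next apply Lemma~\ref{l:split} to $Z$, with $V$ trivial, $V'$ of spin at most $B(L)$, and $U=((\fc_L\cap H_Z)\otimes V')^G$. If $|S|\ge K/4$, the first paragraph bounds $\dim W_S/(W_S\cap U)$ by $D^Ce^{-cK}\dim H_Z$. The other sets $S$ have probability at most $e^{-cK}$. Sum over $V'$. We find that the components of $H_Z/(\fc_L\cap H_Z)$ of spin at most $B(L)$ have total dimension at most $D^Ce^{-cK}\dim H_Z$. For large $C_0$ this is $o(\dim H_Z)$.

It remains to show that such components fill a positive fraction of $H_Z$ itself. Let $b=\lfloor B(L)/2\rfloor$. An irreducible module of spin greater than $B(L)$ has equally many weights in $(0,b]$ and in $(b,2b]$. So the fraction in question is at least
\[
\PP\Big(0<\sum m_j\le b\Big)-\PP\Big(b<\sum m_j\le2b\Big),
\]
where the $m_j$ are independent and uniform in $\{-l_j,\dots,l_j\}$. Their sum has standard deviation $\asymp L\sqrt K\asymp b$. By the central limit theorem, the difference is bounded below by a positive constant.
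\end{proof}

The next lemma provides contractions of small spin to which a catalyst can be applied.

\begin{lemma}\label{l:cut}
Let $h_0\ge1$ be an integer. Let $\psi$ be an invariant in a block of order $N\ge h_0+2$ whose shells all have $l\le\Lambda$. Then $\psi$ is a sum of contractions $\langle F,F'\rangle$ in the same block, where the covariants have spin at most $2\Lambda$ and the order of $F$ lies in $[h_0,2h_0]$.
\end{lemma}

\begin{proof}
For $G=T$, arrange the factors of a monomial so that every partial sum of the $m_j$ lies in $[-\Lambda,\Lambda]$, and take the first $h_0$ of them. Such an arrangement is found greedily, because the total is zero.

For $G=O(3)$ it suffices to treat $V_{l_1}\otimes\dots\otimes V_{l_N}$. Identify $V_l$ with the binary forms of degree $2l$. By Kempe's circular straightening \cite[\S6.2]{KR}, the invariants are spanned by the bracket monomials of non-crossing multigraphs on the vertices $1,\dots,N$ of a convex polygon, where vertex $j$ has degree $2l_j$.

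Extend the underlying graph to a triangulation. Among its edges $(a,b)$ with $b-a-1\ge h_0$, choose one with $b-a$ minimal. This edge lies in a triangle whose third vertex is between $a$ and $b$, so $b-a-1<2h_0$. Every edge of the multigraph leaving $S=\{a+1,\dots,b-1\}$ ends at $a$ or $b$, so there are at most $4\Lambda$ of them. Each carries spin $\frac12$. Hence only components of $H_S$ of spin at most $2\Lambda$ occur in this bracket monomial.
\end{proof}

\subsection{High Correlation Order}\label{s:high}

\begin{proof}[Proof of Theorem~\ref{th:B}(i)]
By part (ii) we may assume $\nu/\log D\to\infty$. We use catalysts at two scales. Put
\[
u=\tfrac12c_1\sqrt K,\qquad\Lambda=u\ell,\qquad L_1=\ell,\qquad L_2=\Lambda/2 .
\]
Then $B(L_1)=2\Lambda$. We fix $C_0$ so large that Lemma~\ref{l:cat} holds and $B(L_2)=u^2\ell\ge2\ell\log D$. Call a factor \emph{heavy} if its shell has $l>\Lambda$. For large $D$ the $L_1$-shells and the $L_2$-shells are disjoint, and none of them is heavy.

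\emph{Step 1: counting factors.} Let $N_i$ be the number of factors of the random monomial that lie in $L_i$-shells. Then $\EE N_1\asymp\bar\nu$ and $\EE N_2\ge c\bar\nu e^{-u/2}$. For $v\ge1$, the expected number of factors with $l>v\ell$ is at most $C\bar\nu ve^{-v}$. Set
\[
r_i=\big\lfloor p_0\,\EE N_i/(4K)\big\rfloor,
\]
except that we put $r_2=0$ and ignore the second scale if $\bar\nu\le e^{3u/4}$. Since $K=O(u^2)$, we have $\EE N_i/K\to\infty$ for each scale in use.

By the inequalities of Markov and Chebyshev, with probability $1-o(1)$ the $\cF_1$-part and the $\cF_2$-part each have at most $2\bar\nu$ factors, at most $r_2/2$ heavy factors, and no factor with $l>B(L_2)$. Call a block with these properties \emph{good}. By Lemma~\ref{l:transfer}, good blocks carry a fraction $1-o(1)$ of $\dim\cB$.

\emph{Step 2: finding catalysts.} Fix a monomial order and a scale $L_i$ in use. Let $k_s$ be the number of factors in the $L_i$-shell $s$. We have $\EE k_s(k_s-1)\le2(\EE k_s)^2$ and $\EE k_s\le C\ell^{-2}\EE N_i$. Put $R=\lfloor N_i/K\rfloor$. Since $K=o(\ell)$, with probability $1-o(1)$ we have
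\[
N_i\sim\EE N_i,\qquad\sum_sk_s(k_s-1)=o(R^2),
\]
and in particular $k_s\le R$ for all $s$. Condition on such values of the $k_s$.

List these factors shell by shell, in random order within each shell, and deal the first $RK$ of them cyclically into $R$ groups. Each group occupies a set $Z$ of $K$ distinct shells, and its product is a uniformly random monomial of $H_Z$. By Lemma~\ref{l:cat}, this product is a leading monomial of $\fc_{L_i}$ with probability at least $p_0$. Groups without a common shell are independent, and only $o(R^2)$ pairs of groups share a shell. By Chebyshev's inequality, at least $r_i$ groups are leading monomials, with probability $1-o(1)$.

Leading monomials multiply. With probability $1-o(1)$, the $\cF_1$-part of the random monomial is therefore a leading monomial of the ideal
\[
J=\fc_{L_1}^{\,r_1}\,\fc_{L_2}^{\,r_2}.
\]
This ideal is $G$-stable and graded by blocks. Let $\cE$ be a complement in $\cF_1$ with the same properties. In each block, the dimension of $J$ is the number of its leading monomials, so $\PP(\cE)=o(1)$. By Lemma~\ref{l:transfer}, $J\otimes\cF_2$ contains a subspace of $\cB$ of relative dimension $1-o(1)$.

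\emph{Step 3: using catalysts.} It remains to decompose an invariant of $J\otimes\cF_2$ that lies in a good block. By averaging over $G$, it is a sum of terms
\[
\Delta_1\cdots\Delta_{r_1}\,\Delta_1'\cdots\Delta_{r_2}'\,\psi
\]
in that block, where the $\Delta_j$ are $L_1$-catalysts, the $\Delta_j'$ are $L_2$-catalysts, and $\psi$ is invariant.

Suppose $\psi$ has a heavy factor. Euler's identity for that shell writes $\psi$ as a sum of contractions $\langle F,F'\rangle$, where $F$ is linear in the shell and has spin at most $B(L_2)$. Multiply by one $L_2$-catalyst and apply \eqref{eq:cat}. Each resulting term is an invariant of order at most $K+1$ times a new invariant $\psi$ with one heavy factor fewer. After at most $r_2$ such steps, $\psi$ has no heavy factors. Its order is at most $4\bar\nu$.

Let $h_0=C_1K$, with $C_1\ge2$ an integer. While $\psi$ has order at least $h_0+2$, apply Lemma~\ref{l:cut}, multiply by one $L_1$-catalyst and apply \eqref{eq:cat}. This splits off an invariant of order at most $2h_0+K$. It lowers the order of $\psi$ by at least $h_0-K$ and creates no heavy factors. At most $4\bar\nu/((C_1-1)K)$ steps are needed. Since $r_1\ge c\bar\nu/K$, the supply of catalysts suffices if $C_1$ is a large absolute constant.

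The unused catalysts have order at most $K$, and $A_{000}$ has order one. So every factor obtained has order at most $(2C_1+1)K=O(\log D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:A} for $\nu/\log D\to\infty$]
Here $\lambda_G\to\infty$, and eventually $C_*\log D\le\nu-1$. The claim follows from Theorem~\ref{th:B}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose a basis, homogeneous in order and degree, of the invariants of positive order at most $C_*\log D$ and degree at most $D$. There are only $\exp(O(\log^2D))$ monomials in this range, so these generators can be evaluated within the stated cost.

Fix a monomial order on the polynomial ring in the generators. The standard monomials for the ideal of relations form a basis of the generated subalgebra, and every divisor of a standard monomial is standard. Take the nonconstant ones of order at most $\nu$ and degree at most $D$. Each is a generator or the product of two others. By Theorem~\ref{th:B}(i), they span a subspace of relative dimension $1-o(1)$.
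\end{proof}

\end{document}
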